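\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\Lw}{L_\omega}
\newcommand{\SC}{\mathrm{sc}}
\newcommand{\lt}[1]{\langle #1\rangle}

\title{Model Checking of $\omega$-Regular Properties in Multi-Valued Systems: The Size of the Deterministic Auxiliary Automaton}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the size of the deterministic lattice-valued Rabin automaton through which a multi-valued $\omega$-regular property is verified. Let the truth values form a finite distributive lattice whose join-irreducible elements form a poset of size $k$ and width $w$, and let $a(n)$ be the $n$-th ordered Bell number. Every lattice-valued B\"uchi automaton with $n$ states is converted into a deterministic Rabin automaton with at most $a(n)^k(2^n(k/w+1))^{16w2^n}$ states. Over every such lattice, and over an alphabet of size $O(kn^2)$, at least $a(n)^k$ states are needed for some $n$-state automaton with final degrees on transitions, and for some $(n+1)$-state automaton with final degrees on states. In the first model, and for fixed $n$ and $w$, the construction is therefore optimal up to a factor polynomial in $k$. When $n$ and $k/(w2^n)$ tend to infinity, the cost in both models is $((0.530\ldots+o(1))n)^{nk}$, whereas the product of optimal classical determinizations gives about $(1.65n)^{nk}$. The same bounds hold for the auxiliary automaton in the verification theorem of Li, Droste and Lei.
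\end{abstract}

\section{Introduction}

Model checking decides whether all behaviors of a finite system meet a temporal specification \cite{BK}. When the system is only partly known, or is described from conflicting viewpoints, it is natural to take truth values from a lattice $l$. This leads to multi-valued model checking \cite{CDEG,BG,KL}.

Li, Droste and Lei \cite{LDL} developed an automata-based method for linear-time properties in this setting. Their most general verification theorem \cite[Section 5]{LDL} has two parts. First, every $l$-valued B\"uchi automaton is equivalent to an $l$-valued deterministic Rabin automaton $\D$. Second, a system $TS$ satisfies the property if and only if the product $TS\otimes\D$ satisfies the acceptance condition of $\D$. The running time is polynomial in the sizes of $TS$ and $\D$, but the size of $\D$ is not estimated there. Our purpose is to determine how small $\D$ can be.

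Let the B\"uchi automaton have $n$ states, and let $l$ have $k$ join-irreducible elements. The proof in \cite{LDL} determinizes the cuts of the property separately and multiplies the results. The best classical construction is Schewe's version \cite{Schewe} of Safra's \cite{Safra}. With acceptance on transitions it uses $\mathrm{hist}(n)$ states, roughly $(1.65n)^n$, and Colcombet and Zdanowski \cite{CZ} proved that no state can be saved. Using only the join-irreducible cuts, one obtains the bound $\mathrm{hist}(n)^k$. We know of no bound in the literature with a smaller exponential growth in $k$, and of no lower bound exponential in $k$ for Rabin automata over linearly ordered lattices.

One might hope to avoid the exponential dependence on $k$. The cuts over a linear order are nested, and on finite words $|l|^n=(k+1)^n$ states suffice (see \cite{LP,KL}). We show that this hope fails on infinite words. We also show that the product bound is not the true cost, although each of its factors is optimal.

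Let $a(n)$ be the number of total preorders on $n$ elements, and let $w$ be the width of the poset of join-irreducible elements; a linear order has $w=1$. If final degrees may be placed on transitions, the worst-case size $\SC(n,l)$ of the smallest $\D$ satisfies
\[
a(n)^k\ \le\ \SC(n,l)\ \le\ a(n)^k\,\bigl(2^n(k/w+1)\bigr)^{16w2^n}.
\]
For fixed $n$ and $w$, the growth rate in $k$ is thus exactly $a(n)$. For final degrees on states, as in \cite{LDL}, the same upper bound holds, and the lower bound is $a(n-1)^k$. In both models the constant $1.65$ is replaced by the optimal constant $1/(e\ln 2)=0.530\ldots$ when $n$ and $k/(w2^n)$ tend to infinity. The new upper bound is useful only when $k$ is large compared with $w2^n$. The lower bound holds for every lattice, with an alphabet that grows with $k$ and $n$.

The construction starts from the preorder that run profiles induce on the states, a tool of K\"ahler and Wilke \cite{KW} and of Fogarty, Kupferman, Vardi and Wilke \cite{FKVW}. For a single cut, determinization adds a tree or a second order to this preorder. We keep only the preorder for each cut, and let one further device serve all cuts of a chain. That device follows families of disjoint paths, and its size is polynomial in the length of the chain for fixed $n$.

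Section 2 fixes notions and notation. Section 3 presents the construction and Section 4 the lower bound. Section 5 gives the verification theorem, including the truth-valued degree of satisfaction. Two examples follow in Section 6, and comparisons and open questions in Section 7. The proof of one proposition is placed in the Appendix.

\section{Lattice-valued automata: some preliminaries}

Throughout, $l$ is a finite distributive lattice with $0\ne1$. An automaton over an infinite bounded distributive lattice is covered by passing to the finite sublattice generated by its weights and $0,1$. We write $JI(l)$ for the set of join-irreducible elements, $k=|JI(l)|$, and $w$ for the largest size of an antichain in $JI(l)$.

Each element of $l$ is the join of the join-irreducible elements below it. If $m\in JI(l)$ and $m\le\bigvee Y$, then $m\le y$ for some $y\in Y$. The \emph{$m$-cut} of a function $f:Q\to l$ is $f_m=\{q\mid f(q)\ge m\}$.

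\begin{definition}
An \emph{$l$-valued transition B\"uchi automaton} ($l$-TBA) is a tuple $\A=(Q,\Sigma,\delta,I,\gamma)$ with finite nonempty sets $Q,\Sigma$ and maps $I:Q\to l$ and $\delta,\gamma:Q\times\Sigma\times Q\to l$. For $\sigma=\sigma_1\sigma_2\cdots\in\Sigma^\omega$,
\[
\Lw(\A)(\sigma)=\bigvee_{q_0q_1\cdots\in Q^\omega}\Bigl(I(q_0)\wedge\bigwedge_{t\ge1}\delta(q_{t-1},\sigma_t,q_t)\wedge\bigwedge_{s\ge1}\bigvee_{t\ge s}\gamma(q_{t-1},\sigma_t,q_t)\Bigr).
\]
If $\gamma(p,b,q)=F(q)$ for a map $F:Q\to l$, then $\A$ is an \emph{$l$-valued B\"uchi automaton} ($l$-VBA).
\end{definition}

For $m\in JI(l)$, the definition gives the following description of the cut:
\begin{equation}\label{cut}
\begin{gathered}
m\le\Lw(\A)(\sigma)\ \text{ iff some run on $\sigma$ has $I(q_0)\ge m$, $\delta\ge m$ at all steps,}\\
\text{and $\gamma\ge m$ at infinitely many steps.}
\end{gathered}
\end{equation}
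The semantics of $l$-VBAs in \cite{LDL} has the same cuts, so it defines the same language.

\begin{definition}[\cite{LDL}]
An \emph{$l$-valued deterministic Rabin automaton} ($l$-VDRA) is a tuple $\D=(X,\Sigma,\Delta,\xi_0,\F)$ with $X$ finite, $\Delta:X\times\Sigma\to X$, $\xi_0\in X$ and $\F:2^X\times2^X\to l$. A run \emph{satisfies} $(H,K)$ if it visits $H$ finitely often and $K$ infinitely often. The value $\Lw(\D)(\sigma)$ is the join of $\F(H,K)$ over the pairs satisfied by the run on $\sigma$.
\end{definition}

We specify $\F$ by listing pairs with values. Unlisted pairs have value $0$, and a pair listed several times gets the join of its values. For $m\in JI(l)$, we have $m\le\Lw(\D)(\sigma)$ iff the run satisfies a pair of value at least $m$.

\begin{definition}
Let $\SC(n,l)$ be the least number $M$ such that every $n$-state $l$-TBA, over any finite alphabet, is equivalent to an $l$-VDRA with at most $M$ states. Define $\SC^\circ(n,l)\le\SC(n,l)$ in the same way for $l$-VBAs.
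\end{definition}

The ordered Bell numbers $a(0),a(1),\ldots$ begin with $1,1,3,13,75,541$. They are nondecreasing and satisfy $a(n)=\sum_{i<n}\binom ni a(i)$ for $n\ge1$. Moreover, $a(n)\sim n!/(2(\ln2)^{n+1})$ \cite{Wilf}. Hence $a(n)=((c+o(1))n)^n$, where $c=1/(e\ln2)$.

\section{The determinization of $l$-valued B\"uchi automata}

We first treat the linear order $\{0,1,\ldots,h\}$, where $h\ge1$. Fix an $n$-state automaton $\A=(Q,\Sigma,\delta,I,\gamma)$ over this lattice.

\subsection{The marked graph of a word}

\begin{definition}
A \emph{layer} over a finite nonempty set $V$ assigns to each $(u,v)\in V\times V$ a \emph{level} $d(u,v)\in\{0,\ldots,h\}$ and a set $B(u,v)\subseteq\{1,\ldots,h\}$ of \emph{marks}. A \emph{marked graph} over $V$ is a sequence of layers $(d_t,B_t)_{t\ge1}$. Its vertices are the pairs $(v,t)$ with $t\ge0$. For all $u,v$ it has an edge from $(u,t-1)$ to $(v,t)$, with level $d_t(u,v)$ and marks $B_t(u,v)$. For $1\le j\le h$, a \emph{$j$-ray} is an infinite path, starting at any time, whose edges all have level at least $j$.
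\end{definition}

We associate with $\sigma\in\Sigma^\omega$ a marked graph $G$ over $Q$. Its levels are given by
\[
f_0=I,\qquad d_t(p,q)=\min\{f_{t-1}(p),\delta(p,\sigma_t,q)\},\qquad f_t(q)=\max_p d_t(p,q).
\]
Call an edge \emph{$j$-final} if $d_t(p,q)\ge j$ and $\gamma(p,\sigma_t,q)\ge j$. Each vertex with $f_t(q)\ge j$ is reached from time $0$ by a path whose levels are at least $j$. By \eqref{cut}, $\Lw(\A)(\sigma)\ge j$ iff some $j$-ray contains infinitely many $j$-final edges.

For $f_t(q)\ge j$, define the \emph{potential} $x_j(q,t)$ by $x_j(q,0)=0$ and
\begin{equation}\label{pot}
x_j(q,t)=\max\bigl\{x_j(p,t-1)+2^{-t}\varepsilon_{j,t}(p,q)\ \bigm|\ d_t(p,q)\ge j\bigr\}.
\end{equation}
Here $\varepsilon_{j,t}(p,q)$ is $1$ if the edge is $j$-final and $0$ otherwise. The binary digits of $x_j(q,t)$ record the $j$-final edges of an optimal path to $(q,t)$. They form the profile of \cite{FKVW} for the $j$-th cut.

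The potential $x_j$ never decreases along an edge of level at least $j$. We give such an edge the mark $j$ if $x_j$ strictly increases along it. There are no other marks.

Let $c_t$ consist of $f_t$ and, for each $j$, the total preorder that $x_j(\cdot,t)$ induces on $\{q\mid f_t(q)\ge j\}$.

\begin{proposition}\label{prop:preorders}
The tuple $c_t$ takes at most $(h+1)^na(n)^h$ values. The tuple $c_{t-1}$ and the letter $\sigma_t$ determine both $c_t$ and the layer $(d_t,B_t)$.
\end{proposition}

\begin{proof}
The count is immediate, and $f_{t-1},\sigma_t$ determine $d_t$, $f_t$ and all $\varepsilon_{j,t}$. The potentials at time $t-1$ are multiples of $2^{-(t-1)}$. Hence numbers $x_j(p,t-1)+2^{-t}\varepsilon$ with $\varepsilon\in\{0,1\}$ compare as the pairs $(x_j(p,t-1),\varepsilon)$ do lexicographically. These comparisons are determined by $c_{t-1}$. They decide the maxima in \eqref{pot}, the new preorders and the marks.
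\end{proof}

\begin{proposition}\label{prop:marks}
Let $1\le j\le h$.
\begin{enumerate}
\item[(1)] If some $j$-ray of $G$ carries the mark $j$ infinitely often, then $\Lw(\A)(\sigma)\ge j$.
\item[(2)] If $\Lw(\A)(\sigma)\ge j$, then $G$ has a $j$-ray $\rho$ with the following property. Every $j$-ray sharing infinitely many vertices with $\rho$ carries each of the marks $1,\ldots,j$ infinitely often.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The potentials $x_j$ along the ray converge to some $x\in(0,1]$ and all lie strictly below $x$. Write $x=0.b_1b_2\cdots$ in binary with infinitely many ones. For every $s$, the terminating expansions of these potentials eventually begin with $b_1\cdots b_s$. So there is a path of length $s$ from time $0$, with all levels at least $j$, whose $t$-th edge is $j$-final exactly when $b_t=1$. K\"onig's lemma gives a $j$-ray with infinitely many $j$-final edges.

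(2) Let $\rho$ be a $j$-ray with infinitely many $j$-final edges, and let $1\le i\le j$. These edges are also $i$-final, so $x_i$ strictly increases infinitely often along $\rho$. Along a $j$-ray meeting $\rho$ infinitely often, $x_i$ is therefore nondecreasing and not eventually constant. That ray carries the mark $i$ infinitely often.
\end{proof}

\subsection{Following the rays of a marked graph}

Part (2) says more than that one good ray exists: it applies to every ray meeting $\rho$ infinitely often, and it provides all the lower marks. The next proposition shows that a guarantee of this kind can be recognized with a number of states polynomial in $h$.

\begin{proposition}\label{prop:track}
Let $|V|=N$. There is a deterministic automaton $\T$ reading layers over $V$, with at most $(2N(h+1))^{15N}$ states and with Rabin pairs $(H_{z,j},K_{z,j})$ for $1\le z\le3N$ and $1\le j\le h$, such that the following hold for every marked graph and every $j$.
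\begin{enumerate}
\item[(1)] If the run satisfies $(H_{z,j},K_{z,j})$ for some $z$, then for some $i\ge j$ there is an $i$-ray carrying the mark $i$ infinitely often.
\item[(2)] If a $j$-ray exists and every $j$-ray carries each of the marks $1,\ldots,j$ infinitely often, then the run satisfies $(H_{z,j},K_{z,j})$ for some $z$.
\end{enumerate}
\end{proposition}

The proof is given in the Appendix.

\subsection{The construction}

The graph $G$ itself need not meet the hypothesis of Proposition \ref{prop:track}(2), because a ray may avoid $\rho$. A largest family of disjoint rays cannot avoid it.

\begin{proposition}\label{prop:chain}
The automaton $\A$ is equivalent to a deterministic Rabin automaton over $\{0,\ldots,h\}$ with at most $a(n)^h(2^n(h+1))^{16\cdot2^n}$ states and at most $3\cdot2^nh$ pairs of nonzero value.
\end{proposition}

\begin{proof}
For $1\le r\le n$, define a marked graph $G^r$ over the $r$-element subsets of $Q$. Given two such sets $U,U'$ and a time $t$, choose a bijection $\varphi:U\to U'$ maximizing $\min_{p\in U}d_t(p,\varphi(p))$, with ties broken by a fixed order. This minimum is the level of the edge from $(U,t-1)$ to $(U',t)$. Its marks are $\bigcup_{p\in U}B_t(p,\varphi(p))$.

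A $j$-ray of $G^r$ decomposes into $r$ vertex-disjoint $j$-rays of $G$. Conversely, $r$ vertex-disjoint $j$-rays of $G$ give, from some time on, a $j$-ray of $G^r$.

Let $\T_r$ be the automaton of Proposition \ref{prop:track} for $N_r=\binom nr$. A state of $\D$ consists of a tuple $c_t$ and one state of each $\T_r$. On reading a letter, $\D$ computes the next tuple and the next layer of $G$ by Proposition \ref{prop:preorders}, and feeds the resulting layer of $G^r$ to $\T_r$. Each pair $(H_{z,j},K_{z,j})$ of each $\T_r$, lifted to $\D$, receives the value $j$.

Suppose that the run of $\D$ satisfies a pair that received the value $j$ from $\T_r$. By Proposition \ref{prop:track}(1), for some $i\ge j$ an $i$-ray of $G^r$ carries the mark $i$ infinitely often. So does one of its $r$ constituent rays. Proposition \ref{prop:marks}(1) gives $\Lw(\A)(\sigma)\ge i\ge j$.

Conversely, suppose that $\Lw(\A)(\sigma)\ge j\ge1$, and take $\rho$ from Proposition \ref{prop:marks}(2). Let $r$ be the largest number of pairwise vertex-disjoint $j$-rays in $G$. Then $1\le r\le n$, and $G^r$ has a $j$-ray. Consider any $j$-ray of $G^r$. If each of its $r$ constituent rays met $\rho$ only finitely often, a tail of $\rho$ would be a further disjoint $j$-ray, contrary to the choice of $r$. So one of them meets $\rho$ infinitely often, and carries each of the marks $1,\ldots,j$ infinitely often. By Proposition \ref{prop:track}(2), $\Lw(\D)(\sigma)\ge j$.

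Finally, $2N_r\le2^n$, $\sum_rN_r<2^n$ and $n\le2^n$. Hence the number of states is at most
\[
(h+1)^na(n)^h\prod_{r=1}^n(2N_r(h+1))^{15N_r}\le a(n)^h(2^n(h+1))^{16\cdot2^n},
\]
and the number of pairs is at most $\sum_r3N_rh\le3\cdot2^nh$.
\end{proof}

\begin{theorem}[Determinization]\label{th:upper}
Every $n$-state $l$-TBA, and in particular every $n$-state $l$-VBA, can be effectively converted into an equivalent $l$-VDRA with at most
\[
a(n)^k\bigl(2^n(k/w+1)\bigr)^{16w2^n}
\]
states and at most $3\cdot2^nk$ pairs of nonzero value.
\end{theorem}

\begin{proof}
By Dilworth's theorem, $JI(l)$ is partitioned into $w$ chains, of sizes $h_1,\ldots,h_w$. For one such chain $m_1<\cdots<m_h$, replace each weight $y$ of $\A$ by the number of indices $j$ with $m_j\le y$. By \eqref{cut}, the resulting automaton over $\{0,\ldots,h\}$ gives $\sigma$ a value at least $j$ iff $m_j\le\Lw(\A)(\sigma)$. Determinize it by Proposition \ref{prop:chain}, and replace each pair value $j$ by $m_j$.

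Take the product of these $w$ automata, with all their pairs. Its value on $\sigma$ is the join of the join-irreducible elements below $\Lw(\A)(\sigma)$, which is $\Lw(\A)(\sigma)$. The bounds follow from $\sum h_i=k$ and $\prod(h_i+1)\le(k/w+1)^w$.
\end{proof}

\section{The lower bound}

The proof uses the familiar fact that a Rabin automaton cannot accept the union of two rejecting loops through one state (cf.\ \cite{Loding}). To apply it to all cuts at once we nest strongly connected components, as is done in lower bounds for parity automata \cite{CCF}. For $Q=\{1,\ldots,n\}$, put
\[
\Lambda(n,l)=\sum_{f:Q\to l}\ \prod_{m\in JI(l)}a(|f_m|).
\]
The term $f\equiv1$ shows that $\Lambda(n,l)\ge a(n)^k$.

\begin{theorem}[Lower bound]\label{th:lower}
For every finite distributive lattice $l$ with $0\neq1$ and every $n\ge1$, both $\SC(n,l)$ and $\SC^\circ(n+1,l)$ are at least $\Lambda(n,l)$. The lower bound $a(n)^k$ holds already over alphabets of size $O(kn^2)$. These bounds apply to every $l$-VDRA that agrees with the witness automaton on ultimately periodic words.
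\end{theorem}

\begin{proof}
List $JI(l)$ as $m_1,\ldots,m_k$ so that $m_i\le m_j$ implies $i\le j$. Define an $l$-TBA $\A$ on $Q$ with $I\equiv1$ and the following letters. All weights not mentioned are $0$.
\begin{itemize}
\item For $f:Q\to l$, the letter $\lt f$ has a loop of weight $\delta=f(p)$ at each state $p$. We write $\lt{\mathbf1}$ when $f\equiv1$.
\item For $p\in Q$, the letter $\lt p$ has a single loop at $p$, with $\delta=\gamma=1$.
\item For $1\le i\le k$, $p\ne q$ and $\varepsilon\in\{0,1\}$, the letter $\lt{i,p,q,\varepsilon}$ has a loop with $\delta=1$ at every state, and a transition from $p$ to $q$ with $\delta=m_i$. If $\varepsilon=1$, this transition also has $\gamma=m_i$.
\end{itemize}
Let $\D$ agree with $\A$ on ultimately periodic words. Consider the tuples $\tau=(f,\preceq_1,\ldots,\preceq_k)$, where $\preceq_i$ is a total preorder on $f_{m_i}$. There are $\Lambda(n,l)$ of them. We assign distinct states of $\D$ to distinct tuples.

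Let $\Gamma_i$ consist of $\lt{\mathbf1}$ and the letters $\lt{j,p,q,\varepsilon}$ such that $j\le i$, $p,q\in f_{m_j}$, $p\preceq_jq$, and $p\prec_jq$ if $\varepsilon=1$. Thus $\Gamma_1\subseteq\cdots\subseteq\Gamma_k$.

Starting from the state reached on $\lt f$, use letters of $\Gamma_k$ to reach a bottom strongly connected component $C_k$ of $\D$ restricted to $\Gamma_k$. For $i=k-1,\ldots,1$, choose a bottom component $C_i\subseteq C_{i+1}$ of $\D$ restricted to $\Gamma_i$. This is possible because $C_{i+1}$ is closed under $\Gamma_i$. Pick $\xi(\tau)\in C_1$.

Some word $v\in\lt f\Gamma_k^*$ leads from the initial state to $\xi(\tau)$. For each $i$, since $\xi(\tau)\in C_i$, some word $u_i\in\Gamma_i^+$ contains every letter of $\Gamma_i$ and leads from $\xi(\tau)$ back to itself.

Suppose that $\xi(\tau)=\xi(\tau')$, and use primes for the objects belonging to $\tau'$. Letters of $\Gamma_k$ have all loops of weight $1$, and their other transitions enter a state $q$ with weight at most $f(q)$. Hence $\Lw(\A)(v\lt p^\omega)=f(p)$ for all $p$, and likewise $\Lw(\A)(v'\lt p^\omega)=f'(p)$. As $v$ and $v'$ lead to the same state of $\D$, we get $f=f'$.

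Assume that $\preceq_i$ differs from $\preceq_i'$ for some $i$. After exchanging the tuples if necessary, there are $p,q\in f_{m_i}$ with $p\preceq_iq$ and $q\prec_i'p$.

Since $m_i\not\le m_j$ for $j<i$, every non-loop transition of weight at least $m_i$ on a letter of $\Gamma_i$ moves weakly upwards in $\preceq_i$. It moves strictly upwards if $\gamma\ge m_i$, and the loops have $\gamma=0$. The same holds for $\Gamma_i'$ and $\preceq_i'$. By \eqref{cut},
\[
m_i\not\le\Lw(\A)(vu_i^\omega)\qquad\text{and}\qquad m_i\not\le\Lw(\A)(v(u_i')^\omega).
\]
On the other hand, $m_i\le\Lw(\A)(v(u_iu_i')^\omega)$. Indeed, a run can stay in $p$ during $v$, move to $q$ on $\lt{i,p,q,0}$ in each $u_i$, and return on $\lt{i,q,p,1}$ in each $u_i'$.

So the run of $\D$ on this last word satisfies a pair $(H,K)$ of value at least $m_i$. Both loops $u_i,u_i'$ at $\xi(\tau)$ then avoid $H$, and one of them meets $K$. Thus $\D$ gives a value at least $m_i$ to $vu_i^\omega$ or to $v(u_i')^\omega$, a contradiction. Hence $\tau=\tau'$.

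For $l$-VBAs, add a state $*$ with $I(*)=0$ and $F(*)=1$, and let $F=0$ on $Q$. Replace $\lt p$ by a block of two letters whose only transitions are $p\to*$ and then $*\to p$, both of weight $1$. Replace $\lt{i,p,q,1}$ by a block of two letters, each with loops of weight $1$ on $Q$. The first also has $p\to*$ and the second has $*\to q$, both of weight $m_i$. A word of blocks has the same value as the original word, and the argument applies with blocks in place of letters.

Finally, the tuples with $f\equiv1$ are separated using only $\lt{\mathbf1}$ and the letters or blocks $\lt{i,p,q,\varepsilon}$. This gives the claim about the alphabet.
\end{proof}

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(1)] For fixed $n$ and $w$, we have $a(n)^k\le\SC(n,l)\le a(n)^k(k+1)^{O(1)}$. In particular, $\SC(n,l)^{1/k}\to a(n)$ as $k\to\infty$.
\item[(2)] If $n\to\infty$ and $k/(w2^n)\to\infty$, then both $\SC(n,l)$ and $\SC^\circ(n,l)$ equal $((c+o(1))n)^{nk}$, where $c=1/(e\ln2)$.
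\item[(3)] For every $l$ and every $n\ge3$, we have $\SC^\circ(n,l)=2^{\Theta(kn\log n)}$, with absolute constants.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (1) follows from Theorems \ref{th:upper} and \ref{th:lower}.

For (2), put $\lambda=k/(w2^n)$. The logarithm of the factor $(2^n(k/w+1))^{16w2^n}$, divided by $nk$, is at most $16(2\ln2+\ln(\lambda+1))/\lambda$, which tends to $0$. Both $a(n)^{1/n}$ and $a(n-1)^{1/n}$ are $(c+o(1))n$.

For (3), the lower bound is $a(n-1)^k\ge((n-1)!)^k$. For the upper bound, determinize each of the $k$ cuts into a Rabin automaton with $2^{O(n\log n)}$ states \cite{Safra}, and take the product.
\end{proof}

\begin{remark}\rm
The restriction on $w$ in (1) is necessary. For the Boolean algebra with $k$ atoms, the cuts of $f$ are independent. Hence $\Lambda(n,l)=\bigl(\sum_i\binom nia(i)\bigr)^k=(2a(n))^k$.
\end{remark}

\section{The verification of mv-$\omega$-regular properties}

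We use the system model of \cite{LDL}. A finite \emph{multi-valued transition system} is a tuple $TS=(S,Act,\eta,I,AP,L)$ with $\eta:S\times Act\times S\to l$, $I:S\to l$ and $L:S\to2^{AP}$. The value of an infinite execution is the meet of its initial weight and its transition weights. The value $Traces(TS)(\sigma)$ is the join of the values of the executions labeled $\sigma$.

For a property $P:(2^{AP})^\omega\to l$, we write $TS\models P$ if $Traces(TS)\le P$ pointwise. The \emph{degree of satisfaction} is
\[
lMC(TS,P)=\bigwedge_\sigma\bigl(Traces(TS)(\sigma)\to P(\sigma)\bigr),
\]
where $x\le y\to z$ iff $x\wedge y\le z$.

For $m\in JI(l)$, let $TS_m$ keep the initial states and transitions of weight at least $m$. Let $\D$ be an $l$-VDRA over $2^{AP}$. The product $TS_m\otimes\D$ has initial states $(s,\Delta(\xi_0,L(s)))$ for $s\in I_m$. It has an edge $(s,\xi)\to(s',\Delta(\xi,L(s')))$ for each transition $s\to s'$ of $TS_m$.

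We say that \emph{test $m$ succeeds} if, on every infinite path from an initial state of this product, the second component satisfies some pair $(H,K)$ with $\F(H,K)\ge m$.

\begin{theorem}[Verification of mv-$\omega$-regular properties]\label{th:verify}
Let $P$ be given by an $n$-state $l$-TBA or $l$-VBA over $2^{AP}$. There is an $l$-VDRA $\D$ with at most $a(n)^k(2^n(k/w+1))^{16w2^n}$ states such that, for every finite $TS$ over $AP$:
\begin{enumerate}
\item[(1)] $TS\models P$ iff all $k$ tests succeed;
\item[(2)] $lMC(TS,P)$ is the join of those $m\in JI(l)$ for which every test $m'\le m$ succeeds.
\end{enumerate}
Conversely, for every $l$ and $n$ there is a property $P$ over a suitable set $AP$, given by an $n$-state $l$-TBA, such that every $l$-VDRA satisfying (1) for all finite $TS$ has at least $a(n)^k$ states. The same holds for a property given by an $(n+1)$-state $l$-VBA.
\end{theorem}

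\begin{proof}
Take $\D$ from Theorem \ref{th:upper}. For $m\in JI(l)$, we have $m\le Traces(TS)(\sigma)$ iff $\sigma$ labels an infinite initial path of $TS_m$. Each such path lifts uniquely to the product. So test $m$ succeeds iff, for all $\sigma$, the inequality $m\le Traces(TS)(\sigma)$ implies $m\le P(\sigma)$. This proves (1).

Next, $m\le lMC(TS,P)$ iff $m\wedge Traces(TS)(\sigma)\le P(\sigma)$ for all $\sigma$. Comparing the join-irreducible elements below the two sides shows that this holds iff every test $m'\le m$ succeeds. This proves (2).

For the converse, embed the alphabet of Theorem \ref{th:lower} in a set $2^{AP}$, giving weight $0$ to all transitions on unused letters. Let $\D$ satisfy (1). For an ultimately periodic word $\sigma$ and $m\in JI(l)$, take a lasso-shaped system with the single trace $\sigma$, initial weight $m$ and transition weights $1$. It satisfies $P$ iff $m\le P(\sigma)$. All its tests succeed iff $m\le\Lw(\D)(\sigma)$. Thus $\D$ agrees with $P$ on ultimately periodic words, and Theorem \ref{th:lower} applies.
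\end{proof}

The resulting procedure is as follows.

\medskip\noindent\textbf{Algorithm 1} (verification and degree of satisfaction).

\noindent Input: a system $TS$ and an $l$-TBA for $P$.
\begin{enumerate}
\item Construct $\D$ by Theorem \ref{th:upper}, and set $E:=\emptyset$.
\item For each $m\in JI(l)$, search the reachable part of $TS_m\otimes\D$ for a nonempty closed walk that, for every pair $(H,K)$ of value at least $m$, meets $H$ or avoids $K$. If one exists, add $m$ to $E$ and keep the walk as a counterexample.
\item Report $TS\models P$ iff $E=\emptyset$. Return $\bigvee\{m\in JI(l)\mid\text{no $m'\in E$ has }m'\le m\}$.
\end{enumerate}

\begin{remark}\rm
Step 2 is an emptiness test for a Streett condition with at most $3\cdot2^nk$ pairs. It takes time polynomial in this number and in the size of the product \cite{EL}. Different paths may satisfy different pairs, and cycles outside the bottom components must also be inspected. In these two respects the test differs from the wording of Algorithm 4 in \cite{LDL} and the discussion preceding it.
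\end{remark}

\section{Illustrative examples}

Our first example contrasts finite and infinite words. Let $l$ be the linear order with $k+1$ elements, and let $n=2$. A finite-word automaton can be determinized with $(k+1)^2$ states. For infinite words, the automaton of Theorem \ref{th:lower} needs at least $3^k$ states. For each nonzero truth value, a state of $\D$ must in effect choose among $1\prec2$, $2\prec1$ and a tie. Theorem \ref{th:upper} shows that, apart from a factor polynomial in $k$, nothing else has to be stored. For $n=3,4,5$ the corresponding growth rates are $13$, $75$ and $541$.

The second example shows why marks must be handled with care. Let $h=2$, $Q=\{p,q\}$ and $I\equiv2$. The letter $b$ has loops of weight $2$ at both states, and $\gamma=2$ on the loop at $q$. The letter $b'$ has the same loops, a transition $p\to q$ of weight $2$ and a transition $q\to p$ of weight $1$. All other weights, including all values of $\gamma$ on $b'$, are $0$.

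The word $b(b')^\omega$ has value $0$. Nevertheless $x_2(p,t)=0$ and $x_2(q,t)=1/2$ for all $t\ge1$. So the $1$-ray alternating between $p$ and $q$ carries the mark $2$ infinitely often. A mark above the level of a ray is therefore no evidence of acceptance, and it is unsound to record simply the largest mark seen. The counter in Step 2 of the Appendix filters out such marks.

\section{Conclusions}

We gave upper and lower bounds for the deterministic automaton in the verification theorem of \cite{LDL}. For fixed $n$ and $w$, and with final degrees on transitions, each join-irreducible truth value costs a factor $a(n)$, and the remaining overhead is polynomial in $k$.

The reduction of multi-valued model checking to join-irreducible cuts is established in \cite{BG,LDL}. Kupferman and Lustig \cite{KL} initiated the study of the size of lattice automata as a function of both the automaton and the lattice. Schewe and Varghese \cite{SV} determinize parity automata optimally by nesting history trees; there the nested levels together define one Boolean language, whereas here every cut must be recognized. Ehlers \cite{Ehlers} proves an exponential lower bound for converting chains of co-B\"uchi automata into one deterministic automaton. That bound concerns parity acceptance, which is more restrictive than the Rabin acceptance of Theorem \ref{th:lower}.

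Our lower bound concerns the auxiliary automaton and not the time needed to decide $TS\models P$. That question can also be answered by $k$ separate classical inclusion checks, without a common deterministic automaton, and we do not claim to speed up that method.

Three questions remain open. The overhead in Theorem \ref{th:upper} has the exponent $2^n$, and we do not know whether a polynomial in $n$ suffices. For final degrees on states, we have placed the growth rate between $a(n-1)$ and $a(n)$ without determining it. For lattices of large width, Corollary \ref{cor}(3) gives the order of the exponent, but not the sharp constant in the base.

\appendix
\section{The proof of Proposition \ref{prop:track}}

The automaton $\T$ performs three computations in parallel. The first selects a forest in the marked graph, the second filters the marks along this forest, and the third detects a suitable infinite branch.

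\subsection*{Step 1: a forest containing a ray of the best level}

Let $e_0,\ldots,e_{h-1}$ be the unit vectors of $\mathbb N^h$, and put $e_h=0$. Order $\mathbb N^h$ lexicographically, with coordinate $0$ most significant. Define
\[
y(v,0)=0,\qquad y(v,t)=\min_{u\in V}\bigl(y(u,t-1)+2^te_{d_t(u,v)}\bigr).
\]
Choose a minimizing $u$, with ties broken by a fixed order on $V$, and call $(u,t-1)$ the \emph{parent} of $(v,t)$. The parent edges form a forest $\Phi$ with roots at time $0$. Coordinate $i$ of $y(v,t)$ is the sum of $2^s$ over the layers $s$ in which the forest path to $(v,t)$ has level $i$. A \emph{branch} is an infinite path of $\Phi$ starting at time $0$.

\medskip\noindent\textbf{Claim A.} \emph{If the marked graph has a $j$-ray, then some branch has a tail that is a $j$-ray.}

\medskip
Along a $j$-ray, the vector formed by the coordinates $0,\ldots,j-1$ of $y$ is lexicographically nonincreasing. Since $\mathbb N^j$ is well-ordered, this vector is eventually constant. Choose $T$ such that $2^T$ exceeds all its entries. The forest paths to all late vertices of the ray then have no edge of level below $j$ in any layer $s\ge T$. By K\"onig's lemma, some branch has the same property. This proves the claim.

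The parents can be computed with finite memory. The \emph{type} of a pair of vectors consists of the result of their comparison and the first coordinate where they differ, taken to be $h$ if they are equal. We store the types of all pairs $y(u,t),y(u',t)$. A sorted list of $V$ and the first differing coordinates of neighbors in the list determine all these types. So there are at most $N!(h+1)^N$ possibilities.

To update them, we need the type of
\[
y(u,t-1)+2^te_i\qquad\text{and}\qquad y(u',t-1)+2^te_{i'}.
\]
If $i=i'$, it is the old type. Otherwise assume $i<i'$. If the old vectors differ before coordinate $i$, it is again the old type. If they do not, the first vector is larger and the first difference is at $i$, because all entries at time $t-1$ are below $2^t$. Thus the old types and the new layer determine the parents and the new types.

\subsection*{Step 2: filtering the marks}

Attach to each vertex two numbers $\kappa,\beta\in\{0,\ldots,h\}$, both $0$ at time $0$. Suppose that the parent has values $\kappa,\beta$ and that the parent edge has level $d$ and marks $B$. The child receives
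\[
\kappa'=\begin{cases}\min\{d,\kappa+1\}&\text{if }\beta=\kappa,\\ \min\{d,\kappa\}&\text{otherwise,}\end{cases}
\qquad\beta'=\max\bigl(\{0\}\cup\{i\in B\mid i\le\kappa'\}\bigr).
\]
Label the edge by $(d,\beta')$. Storing the current values costs a factor $(h+1)^{2N}$. Call a branch \emph{$j$-good} if its labels have $d\ge j$ from some point on and $\beta\ge j$ infinitely often.

\medskip\noindent\textbf{Claim B.} \emph{(i) If a branch is $j$-good, then for some $i\ge j$ it has a tail that is an $i$-ray carrying the mark $i$ infinitely often. (ii) If a tail of a branch is a $j$-ray carrying each of the marks $1,\ldots,j$ infinitely often, then the branch is $j$-good.}

\medskip
For (i), let $\ell\ge j$ be the least level occurring infinitely often on the branch. It suffices to show that $\beta$ lies in $\{j,\ldots,\ell\}$ infinitely often. Suppose not. Then $\beta>\ell$ infinitely often, and hence $\kappa>\ell$ infinitely often. Also $\kappa\le\ell$ infinitely often, namely after each edge of level $\ell$. As $\kappa$ grows by at most one per step, it passes from $\ell$ to $\ell+1$ infinitely often. Each such step starts at a vertex with $\beta=\kappa=\ell$, a contradiction.

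For (ii), note that $\min\{\kappa,j\}$ is nondecreasing along the tail, so it is eventually a constant $i$. Suppose that $i<j$, so that eventually $\kappa=i$. Then $\beta=i$ infinitely often: at all late vertices if $i=0$, and after each late edge with mark $i$ otherwise. At the following step $\kappa$ becomes $i+1$, because $d\ge j$. This is a contradiction. Hence eventually $\kappa\ge j$, and each later edge with mark $j$ gives $\beta\ge j$. This proves the claim.

\subsection*{Step 3: detecting a good branch}

We use a contracted tree with reusable names, in the manner of Muller and Schupp \cite{MS}. Let $\Phi_t$ be the union of the forest paths to the $N$ vertices at time $t$. A \emph{segment} is a maximal nonempty path in $\Phi_t$ whose inner vertices have exactly one child in $\Phi_t$. Each segment ends at one of the $N$ leaves or at one of at most $N-1$ branching vertices. So there are fewer than $2N$ segments. The \emph{label} of a path is the pair $(\min d,\max\beta)$ over its edges.

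Segments have distinct names in $\{1,\ldots,3N\}$. For each name in use we store the label of its segment, the name of the preceding segment if there is one, and the end of the segment if it lies at time $t$. Initially no name is in use. On reading a layer, we perform the following operations.
\begin{enumerate}
\item Add the $N$ new forest edges as segments, using the least unused names.
\item Delete the segments that do not lead to a vertex of the new time.
\item Join each maximal chain of segments between which no branching remains. The joined segment keeps the name of its first part. If the chain has further parts, we say that this name is \emph{extended} by their concatenation, and we record the label of that concatenation in the new state.
\end{enumerate}
Names freed by these operations are not reused before the next layer. All operations depend only on the stored data and on the new parents and edge labels.

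Let $H_{z,j}$ consist of the states in which $z$ is unused, or has just been extended by a path with $\min d<j$. Let $K_{z,j}$ consist of the states in which $z$ has just been extended by a path with $\max\beta\ge j$.

\medskip\noindent\textbf{Claim C.} \emph{The run satisfies $(H_{z,j},K_{z,j})$ for some $z$ iff some branch is $j$-good.}

\medskip
Suppose that the pair is satisfied. From some time on, $z$ names a single segment, which is extended infinitely often. Its extensions form a tail of a branch, and the pair says that this branch is $j$-good.

Conversely, let $\pi$ be a $j$-good branch. Distinct branches are eventually disjoint, so there are at most $N$ of them. Let $e$ be the first edge of $\pi$ that lies on no other branch. Either $e$ starts at time $0$, or another branch leaves $\pi$ at the start of $e$. Edges of branches are never deleted. Hence $e$ always remains the first edge of its segment, and this segment keeps one name $z$ forever.

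The segment stays inside $\pi$, since its inner vertices have only one child and the edges of $\pi$ are present. Each subtree leaving $\pi$ after $e$ is finite by K\"onig's lemma, and so is eventually deleted. Therefore every later edge of $\pi$ eventually joins the segment. The extensions of $z$ thus partition a tail of $\pi$, and $(H_{z,j},K_{z,j})$ is satisfied. This proves the claim.

\medskip
Part (1) of the proposition follows from Claims C and B(i). Part (2) follows from Claims A, B(ii) and C.

It remains to count the states. The data for one name in Step 3 take at most
\[
1+(3N+1)(N+1)(h+1)^2\bigl((h+1)^2+1\bigr)\le17N^2(h+1)^4
\]
values. So $\T$ has at most
\[
N!\,(h+1)^{3N}\bigl(17N^2(h+1)^4\bigr)^{3N}\le(2N(h+1))^{15N}
\]
states. \hfill$\Box$

\end{document}
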